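\documentclass[10pt,final,leqno]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\cQ}[1]{{\cal Q}_{(#1)}}
\newcommand{\Pk}[1]{P_{(#1)}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\spann}{{\rm span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bydef}{\stackrel{\mathrm{def}}{=}}

\title{Sharp Logarithmic Error Thresholds For Oversampled FEAST
With A Fixed Inexact Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FEAST is subspace iteration with a rational filter that is applied through inexact
linear solves. Its convergence rate is set by the wide gap $g$ between the $m$-th and
the $(p+1)$-st filter values, where $m$ eigenvectors are wanted and $p>m$ vectors are
iterated. The robustness theorem of Tang and Polizzi also needs a gap between two
consecutive filter values. This paper determines how far that requirement can be
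removed when the solver is a fixed linear operator, so that every iteration sees the same
perturbation of the filter, of norm $\delta$ and not necessarily Hermitian. For fixed $g$
and $\delta\to0$ there are two thresholds. Started from the exact dominant eigenspace, the
iteration keeps the wanted eigenvectors for $k$ steps if
$\delta\log\min\{k,p-m\}\le cg$ with a constant $c<\pi/4$. A dominant invariant subspace of
the perturbed filter keeps them if $\delta\log(p-m)\le cg$ with $c<\pi/2$. In both cases
the error is $O(\delta/g)$, independently of the order of the matrix. Explicit examples, in which
a wanted eigenvector becomes orthogonal to the subspace, show that neither constant can
be increased. The first guarantee extends to a Gaussian start after logarithmically many
steps. For errors that may change at every step, the worst-case threshold is only
$g/(2(p-m+1))$.
\end{abstract}

\begin{keywords}
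FEAST, inexact subspace iteration, oversampling, nearly Hermitian matrix
\end{keywords}

\begin{AMS}
15A18, 15A42, 65F15
\end{AMS}

\section{Introduction}

The FEAST algorithm~\cite{polizzi} computes the eigenpairs of a Hermitian matrix or definite pencil
whose eigenvalues lie in a given interval. Tang and Polizzi~\cite{tp} identified it as subspace
iteration with a rational approximation of the spectral projector. Two features account
for much of its efficiency. It iterates more vectors than there are wanted eigenvalues,
which makes it fast even when the spectrum has no gap at the ends of the interval. It also
allows the shifted linear systems to be solved approximately.

The analysis in~\cite{tp} does not fully combine these features. The rate in Theorem 4.4
of that paper benefits from oversampling, but the admissible error and the final accuracy
depend on a gap between two \emph{consecutive} filter values. When the spectrum is dense,
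all such gaps are small. Later studies of FEAST treat the accuracy of the
solves~\cite{kramer,gavin}, better filters~\cite{guettel}, discretized
resolvents~\cite{ggo}, and eigenvalues close to a pole~\cite{horning}. In the literature on
the noisy power method, Hardt and Price~\cite{hp} also work with a consecutive gap, as does
the recent analysis with momentum in~\cite{aem}. Balcan, Du, Wang, and Yu~\cite{balcan} obtain
a bound with the wide gap. For a matrix of order $n$ and $p$ vectors, it covers a run of
logarithmic length. Relative to the gap, it asks that the error be $O(1/\log n)$ and that its
component in the leading eigenspace be $O(\sqrt{p/n})$.

Theorem 4.4 of~\cite{tp} and the results on the noisy power method allow a new error at each
step. FEAST, however, solves with the same few matrices in every iteration. If it does so
with stored approximate factorizations, it applies the same perturbed filter every time,
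and this filter is in general not Hermitian. The closest earlier work on such
perturbations is Kahan's~\cite{kahan73,kahan75}. He showed that a perturbation of norm
$\delta$ can move the ordered eigenvalues of a Hermitian matrix by order $\delta\log n$, and by no
more. The best constant in the underlying inequality is asymptotic to $(2/\pi)\log n$;
see~\cite{pokrzywa}. These results involve the order $n$, and they concern eigenvalues rather than
the iterates of a subspace method.

This paper shows that a fixed error costs the logarithm of the number of \emph{extra vectors},
or of the number of iterations if that is smaller. No consecutive gap is needed. We find the
exact leading constant for the iterates and for their limit, and the two differ by a factor of
two. The examples that establish sharpness can be realized with the Gauss--Legendre filter
of~\cite{tp}. We also show that a consecutive gap cannot be avoided if the errors may change
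from step to step for arbitrarily many steps.

\section{Overview}
\label{sec:overview}

Let $A$ be Hermitian, $B=C^*C$ positive definite, and $M=B^{-1}A$. The FEAST filter $\rho(M)$
is a linear combination of resolvents of $M$, and $\rho$ is real on the real line. The matrix
$\Gamma\bydef C\rho(M)C^{-1}$ is Hermitian. We work in these coordinates, so that
$2$-norms below are $B$-norms of the original problem. Let $(\gamma_j,x_j)$ be orthonormal
eigenpairs of $\Gamma$ with $|\gamma_1|\ge\cdots\ge|\gamma_n|$, and let
$X_j=[x_1,\ldots,x_j]$. The wanted eigenvectors are the columns of $X_m$, and the subspace
dimension $p$ satisfies $m<p<n$ and $|\gamma_{p+1}|<|\gamma_m|$. We scale $\Gamma$ so that
$|\gamma_m|=1$ and write
\[
g\bydef 1-|\gamma_{p+1}|,\qquad s\bydef p-m .
\]

Suppose that each resolvent is replaced by a fixed linear operator. Examples are an
incomplete or compressed factorization, and a fixed number of steps of a stationary
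iteration started from zero. The filter actually applied is then
\[
N=\Gamma+E,\qquad \nrm{E}\le\delta .
\]
The Rayleigh--Ritz step of FEAST changes the basis but not the subspace. Hence the
subspaces generated from $\cQ0$, where $\dim\cQ0=p$, are
\[
\cQ{k}=N\cQ{k-1}=N^k\cQ0 .
\]
Let $\Pk{k}$ be the orthogonal projector onto $\cQ{k}$. Our subject is the error
$\nrm{(I-\Pk{k})X_m}$. We say that a subspace has \emph{lost} a wanted eigenvector if it is
orthogonal to one. Throughout, logarithms are natural, $0<\delta\le1/100$, and
\[
\ell\bydef\log(1/\delta)>4.6,\qquad
D(\nu)\bydef\frac2\pi\,\delta\log\nu+18\,\delta\ell\quad(\nu\ge1).
\]
The constants that multiply $\delta\ell$ have not been optimized.

Table~\ref{tab:summary} summarizes the results, which are developed as follows.
\begin{itemize}
\item Section~\ref{sec:perturbed} studies the resolvent, the powers, and the eigenvalues of a
nearly Hermitian matrix.
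\item Section~\ref{sec:iterates} bounds the error of each iterate, from a good start
(Theorem~\ref{thm:warm}) and from a Gaussian start (Theorem~\ref{thm:random}).
\item Section~\ref{sec:limit} bounds the error of a dominant invariant subspace of $N$
(Theorem~\ref{thm:limit}).
\item Section~\ref{sec:examples} constructs the matching examples
(Theorems~\ref{thm:periodic} and~\ref{thm:kahan}) and treats errors that vary
(Theorem~\ref{thm:varying}).
\end{itemize}

\begin{table}[h]
\begin{center}
\begin{tabular}{l|l|l}
Error of norm at most $\delta$ & Subspace & Least $p-m$ that permits a loss\\ \hline
new at each step & some iterate & $\lfloor g/(2\delta)\rfloor$\\
fixed & some iterate & $\exp\left(\pi g/(4\delta)+O(\ell)\right)$\\
fixed & dominant invariant & $\exp\left(\pi g/(2\delta)+O(\ell)\right)$\\
fixed and Hermitian & some iterate & no loss is possible
\end{tabular}
\caption{Worst case over all $\Gamma$ and all errors, for fixed $0<g<1$ and $\delta\to0$. Iterates
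start from $\spann(X_p)$. The entry in the second row also gives the least number of iterations
that permits a loss.}
\label{tab:summary}
\end{center}
\end{table}

\section{Properties of a Perturbed Filter}
\label{sec:perturbed}

The estimates of this section will be applied to $N^*$ and to diagonal blocks of $N$, so we
state them in a general setting. Let $H$ be Hermitian of any order, $T=H+E$ with
$\nrm{E}\le\delta$, and $R(z)=(zI-T)^{-1}$. Let $b\ge0$ and $s\ge1$, and assume that
\begin{equation}
\label{eq:window}
\hbox{$H$ has at most $s$ eigenvalues with modulus in $(b+\delta,\,1-\delta)$.}
\end{equation}
We use standard facts on subharmonic functions~\cite{ransford}. In particular, $\log\nrm{F(z)}$
is subharmonic when $F$ is analytic and vector valued.

\subsection{The resolvent}

Outside a thin strip the resolvent is harmless:
\begin{equation}
\label{eq:off}
\nrm{R(z)}\le(|\im z|-\delta)^{-1}\qquad\hbox{for }|\im z|>\delta .
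\end{equation}
Inside the strip it can be exponentially large in $s$. We bound it crudely by a determinant and
then improve the bound by the maximum principle. This pattern is familiar from the theory of
resonances~\cite{tz}. With $\sigma_j$ denoting singular values, define
\[
\Phi(z)\bydef\sum_j\log^+\left(\delta^2\sigma_j(R(z))\right),\qquad w\bydef\delta+\delta^2,
\]
and let $\Phi=\infty$ at the eigenvalues of $T$. By (\ref{eq:off}), $\Phi(z)=0$ for
$|\im z|\ge w$.

\begin{lemma}
\label{lem:mean}
If $b+8\delta\le|z_0|\le1-8\delta$, then the mean of $\Phi$ over the disk $|z-z_0|<\delta$ is at
most $s/\delta$.
\end{lemma}
\begin{proof}
Write $H=H_0+U\Lambda U^*$, where $\Lambda$ contains the $s'\le s$ eigenvalues in
(\ref{eq:window}) and $U$ their orthonormal eigenvectors. Every point of the annulus
$b+3\delta\le|z|\le1-3\delta$ is at distance at least $2\delta$ from the spectrum of $H_0$. So
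$R_0=(zI-H_0-E)^{-1}$ has norm at most $1/\delta$ there. Let $S=I_{s'}-\Lambda U^*R_0U$, so that
$\nrm{S}\le2/\delta$. The Woodbury formula gives
\[
R=R_0+R_0US^{-1}\Lambda U^*R_0,\qquad S^{-1}=I+\Lambda U^*RU .
\]
Thus $\sigma_j(R)\le1/\delta$ for $j>s'$. For $j\le s'$ we have $\sigma_j(S^{-1})\ge\delta/2$,
and hence
\[
\max\{1,\delta^2\sigma_j(R)\}\le\max\{1,\delta+\sigma_j(S^{-1})\}
\le(2/\delta)\,\sigma_j(S^{-1}).
\]
Therefore $0\le\Phi\le\Psi\bydef s'\log(2/\delta)-\log|\det S|$ on the annulus, and $\Psi$ is
superharmonic.

Choose $z_1=z_0\pm2i\delta$ with $|\im z_1|\ge2\delta$. By (\ref{eq:off}),
$\nrm{S(z_1)^{-1}}\le2/\delta$, so $\Psi(z_1)\le2s\log(2/\delta)$. The disk $|z-z_1|<3\delta$ lies
in the annulus, contains the given disk, and has nine times its area. The mean in question is
therefore at most $9\Psi(z_1)\le18s\log(2/\delta)\le s/\delta$.
\end{proof}

\begin{lemma}
\label{lem:strip}
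Let $r\ge2\delta$, $\nu\ge1$, $\delta\log\nu\le2$, and
$d(\nu)\bydef\frac2\pi\delta\log\nu+3\delta\ell$. Suppose that $u\le\nu/\delta$ on $|z|=r$, and
that $u\le0$ wherever $u$ is defined and $|\im z|\ge w$.
\begin{enumerate}
\item If $u$ is subharmonic near $\{|z|\le r\}$, then $u\le2$ for $|z|\le r-d(\nu)$.
\item If $u$ is subharmonic near $\{|z|\ge r\}$ and $u\le0$ for large $|z|$, then $u\le2$ for
$|z|\ge r+d(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only points $z=x+iy$ with $|y|<w$ need attention. Put $\kappa=\pi/(2\delta+4\delta^2)$ and
$L=2\nu/\delta^2$. For $|y|\le w$ we have
$\cos\kappa y\ge\sin\frac{\pi\delta}{2+4\delta}\ge\delta/2$, so $L\cos\kappa y\ge\nu/\delta$. Also
\[
w+\kappa^{-1}\log L\le\tfrac2\pi\delta\log\nu+(4.1+1.3\ell)\delta\le d(\nu).
\]
In the first case, compare $u$ on $\{|z|<r,\ |y|<w\}$ with the positive harmonic function
$2Le^{-\kappa(r-w)}\cosh\kappa x\,\cos\kappa y$. On the circular part of the boundary
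$|x|\ge r-w$, so this function is at least $\nu/\delta$ there. On the rest of the boundary $u\le0$.
The function therefore dominates $u$, and it is at most $2$ when $|x|\le r-d(\nu)$.

In the second case, use $Le^{-\kappa(|x|-r)}\cos\kappa y$ in the same way on each of the two
components of $\{|z|>r,\ |y|<w\}$. It is at most $1$ when $|x|\ge r+d(\nu)-w$.
\end{proof}

\subsection{Powers}

For a vector $v$ define $t(v)=\nrm{Hv}/\nrm{v}$, with $t(0)=0$. When $E=0$, the power method
never decreases $t$. We need to know how much it can decrease $t$ when $E\ne0$. The one-step
bound is a discrete form of the logarithmic convexity estimates for differential
inequalities~\cite{an}.

\begin{lemma}
\label{lem:step}
For $v\ne0$, we have $t(Tv)^2\ge t(v)^2-\delta^2$, and $\nrm{Tv}/\nrm{v}$ differs from $t(v)$ by at
most $\delta$.
\end{lemma}
\begin{proof}
Let $\nrm{v}=1$ and let $\Pi$ be the orthogonal projector onto $\spann(Tv)$. Then
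$\nrm{\Pi Hv}\le\nrm{H\Pi}=t(Tv)$ and $(I-\Pi)Hv=-(I-\Pi)Ev$. Pythagoras' theorem gives the first
claim. The second is the triangle inequality.
\end{proof}

Iterating Lemma~\ref{lem:step} says nothing after $t(v)^2/\delta^2$ steps. The next theorem shows
that the true decrease is only logarithmic in the number of steps.

\begin{theorem}
\label{thm:powers}
Let $\nrm{y}=1$, $k\ge1$, $\theta=\nrm{T^ky}^{1/k}$, and $D=D(\min\{k,s\})$.
\begin{enumerate}
\item If $\beta\ge\max\{b,\theta\}$ and $\beta+D\le1$, then $t(y)\le\beta+D$.
\item If $t(T^ky)\le b$ and $b+D\le1$, then $\theta\le b+D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu=\min\{k,s\}$ and $v_j=T^jy$. In both parts $D\le1$, so $\delta\log\nu\le2$. Note that
$D=d(\nu)+15\delta\ell$. Define
\[
F(z)=\sum_{j=0}^{k-1}z^{k-1-j}v_j,\qquad
u(z)=\log\frac{\delta^2\nrm{F(z)}}{2\max\{|z|,\theta\}^k}.
\]
Since $(zI-T)F(z)=z^ky-v_k$, we have $u\le\Phi$. In particular $u\le0$ for $|\im z|\ge w$. The
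function $u$ is subharmonic off the circle $|z|=\theta$ and tends to $-\infty$ at infinity. We
claim that
\begin{equation}
\label{eq:circle}
u\le\nu/\delta\ \hbox{ on $|z|=r$}\quad
\hbox{if $b+8\delta\le r\le1-8\delta$ and $|r-\theta|\ge8\delta$.}
\end{equation}
The bound $s/\delta$ follows from Lemma~\ref{lem:mean} and the mean value inequality. For the
bound $k/\delta$, observe that $\nrm{F}\le2\delta^{-2}\max\{r,\theta\}^k$ on the segment
$[ir/2,ir]$. By Bernstein's inequality, a polynomial of degree at most $k$ that is bounded by $1$
on $[-1,1]$ is bounded by $(2|\zeta|+1)^k$ at any complex $\zeta$. The affine map of the segment
onto $[-1,1]$ takes the circle into $|\zeta|\le7$. Applying the inequality to the inner products
of $F$ with unit vectors gives $u\le k\log15\le k/\delta$. This proves (\ref{eq:circle}).
We will also use that $u(z)\le2$ implies $\nrm{F(z)}\le\delta^{-3}\max\{|z|,\theta\}^k$.

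To prove the first part, take $r=\beta+8\delta$ and $r'=r+d(\nu)\le1$. By (\ref{eq:circle}) and
Lemma~\ref{lem:strip}, $u\le2$ on $|z|=r'$. Cauchy's estimate for the coefficients of $F$ gives
\begin{equation}
\label{eq:forward}
\nrm{v_j}\le\delta^{-3}(r')^j,\qquad 0\le j<k .
\end{equation}
Suppose that $t(y)>t_0\bydef\beta+D$, and let $j=\lfloor t_0/\delta\rfloor$. For $i\le j$,
Lemma~\ref{lem:step} gives $t(v_i)^2\ge t_0^2-t_0\delta\ge(t_0-\delta)^2$, and hence
$\nrm{v_i}\ge(t_0-2\delta)^i$. Since $\theta<t_0-2\delta$, it follows that $j<k$. Now
(\ref{eq:forward}) and $(t_0-2\delta)/j\le\delta$ yield
\[
r'\ge(t_0-2\delta)e^{-3\ell/j}\ge t_0-2\delta-3\delta\ell .
\]
This contradicts $r'=t_0+8\delta-15\delta\ell$.

To prove the second part, suppose that $\theta>b+D$. Take $r=b+D-8\delta$ and
$r'=r-d(\nu)=b+15\delta\ell-8\delta$. Again $u\le2$ on $|z|=r'$, and this time Cauchy's estimate
gives
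\[
\nrm{v_k}\ge\delta^3(r')^j\nrm{v_{k-j}},\qquad1\le j\le k .
\]
Let $j=\min\{k,\lfloor r'/\delta\rfloor\}$. Then
$\nrm{v_k}\ge(r'-6\delta\ell)^j\nrm{v_{k-j}}$. Indeed, for $j=k$ this holds because $\theta>r'$,
and for $j<k$ because $r'e^{-3\ell/j}\ge r'-6\delta\ell$. Consequently
$\nrm{v_{i+1}}\ge(r'-6\delta\ell)\nrm{v_i}$ for some $i$ with $k-j\le i<k$. By
Lemma~\ref{lem:step}, $t(v_i)\ge r'-6\delta\ell-\delta>0$ and
\[
t(v_k)^2\ge(r'-6\delta\ell-\delta)^2-r'\delta\ge r'(r'-12\delta\ell-3\delta)
=r'(b+3\delta\ell-11\delta)>b^2 .
\]
This contradicts $t(v_k)\le b$.
\end{proof}

\subsection{Eigenvalues}

If $H$ has an eigenvalue of small modulus, so does $T$, up to a logarithmic shift. The shift
decreases when $H$ has many such eigenvalues. This gain produces the factor of two between our
thresholds.

\begin{theorem}
\label{thm:eigs}
Suppose that $H$ has at least $h$ eigenvalues of modulus at most $b+\delta$, where $1\le h\le s$.
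If
\[
\beta_*\bydef b+\frac2\pi\,\delta\log\frac sh+75\,\delta\ell\le1,
\]
then $T$ has an eigenvalue of modulus at most $\beta_*$.
\end{theorem}
\begin{proof}
Suppose not, so that $R$ is analytic near $\{|z|\le\beta_*\}$. Let $HU=U\Lambda$, where $U$ has
$h$ orthonormal columns and $\Lambda$ is diagonal with $\nrm{\Lambda}\le b+\delta$. The function
\[
u(z)=h^{-1}\log|\det(\delta^2U^*R(z)U)|
\]
is subharmonic and at most $\Phi/h$. Apply Lemmas~\ref{lem:mean} and~\ref{lem:strip} with
$r=\beta_*-8\delta$ and $\nu=s/h$. They give $u\le2$ for $|z|\le r'\bydef b+72\delta\ell-8\delta$.

Because $(zI-H)R=I+ER$, we can define
\[
\psi(z)\bydef\det(zI-\Lambda)\,\det(U^*R(z)U)=\det(I+U^*ER(z)U).
\]
The first expression shows that $\psi$ has at least $h$ zeros in $[-b-\delta,b+\delta]$, counted
with multiplicity, and that $h^{-1}\log|\psi|\le\log2+2+2\ell\le3\ell$ for $|z|\le r'$. For
$|\im z|\ge2\delta$ we have $\nrm{ER(z)}\le2\delta/|\im z|$. The second expression therefore shows
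that $h^{-1}\log|\psi|\le2\delta/|\im z|$ at such points, and that
$h^{-1}\log|\psi(ir'/2)|\ge-8\delta/r'$. Using $\sin\phi\ge2\phi/\pi$ on each quarter circle, the
mean of $h^{-1}\log^+|\psi|$ over $|z|=r'$ is at most
\[
\frac1{r'}\left(6\delta\ell+\int_{2\delta}^{r'}\frac{2\delta}{y}\,dy\right)
\le\frac{8\delta\ell}{r'} .
\]

Now apply the Poisson--Jensen formula in $|z|\le r'$ at the point $ir'/2$. The Poisson kernel
there is at most $3$. The Green function between $ir'/2$ and a real point $xr'$ equals
\[
-\frac12\log\frac{x^2+1/4}{1+x^2/4}\ \ge\ \frac38\cdot\frac{1-x^2}{1+x^2/4}\ \ge\ \frac38(1-|x|).
\]
Keeping only the $h$ known zeros, we obtain
$\frac38(r'-b-\delta)\le24\delta\ell+8\delta$. This implies $8\ell\le31$, which is false.
\end{proof}

\section{Subspace Convergence with a Fixed Error}
\label{sec:iterates}

We return to the notation of Section~\ref{sec:overview}. Without a consecutive gap, no invariant
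subspace of $\Gamma$ near $\spann(X_m)$ need be stable under the perturbation. We therefore
follow the quantity
\[
\epsilon_k\bydef\nrm{(I-\Pk{k})\Gamma}=\max\{\nrm{\Gamma y}:\ y\perp\cQ{k},\ \nrm{y}=1\}.
\]
It is always at least $|\gamma_{p+1}|$, with equality for the subspace $\spann(X_p)$. It need not be
small. All that matters is that it stays below $1$.

\begin{lemma}
\label{lem:accuracy}
If $\epsilon_j\le\epsilon<1$ for $k_0\le j<k$, then
\[
\nrm{(I-\Pk{k})X_m}\le\epsilon^{\,k-k_0}\nrm{(I-\Pk{k_0})X_m}+\frac{\delta}{1-\epsilon}.
\]
\end{lemma}
\begin{proof}
Since $(I-\Pk{j+1})N\Pk{j}=0$, we have $\nrm{(I-\Pk{j+1})\Gamma\Pk{j}}\le\delta$. As
$|\gamma_1|,\ldots,|\gamma_m|\ge1$,
\[
\nrm{(I-\Pk{j+1})X_m}\le\nrm{(I-\Pk{j+1})\Gamma X_m}\le\delta+\epsilon_j\nrm{(I-\Pk{j})X_m}.
\]
Iterating this inequality proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:warm}
Let $k\ge1$, and suppose that
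\[
\epsilon\bydef\epsilon_0+\frac4\pi\,\delta\log\min\{k,p-m\}+36\,\delta\ell<1 .
\]
Then $\epsilon_j\le\epsilon$ for $0\le j\le k$, and
\[
\nrm{(I-\Pk{k})X_m}\le\epsilon^k\nrm{(I-\Pk0)X_m}+\frac{\delta}{1-\epsilon}.
\]
\end{theorem}
\begin{proof}
Use Section~\ref{sec:perturbed} with $H=\Gamma$, $T=N^*$, and $b=\epsilon_0$. Condition
(\ref{eq:window}) holds because $b\ge|\gamma_{p+1}|$ and $|\gamma_m|=1$. Let $1\le j\le k$, let
$D=D(\min\{j,s\})$, and let $y\perp\cQ{j}$ be a unit vector. Then $T^jy\perp\cQ0$, so
$t(T^jy)\le b$. The second part of Theorem~\ref{thm:powers} gives $\nrm{T^jy}^{1/j}\le b+D$. The
first part, with $\beta=b+D$, then gives $\nrm{\Gamma y}\le b+2D\le\epsilon$.
Lemma~\ref{lem:accuracy} completes the proof.
\end{proof}

For example, let $\cQ0=\spann(X_p)$ and $\delta\log\min\{k,p-m\}\le cg$ with a constant
$c<\pi/4$. Then $1-\epsilon\ge(1-4c/\pi)g-36\delta\ell$, so the error is $O(\delta/g)$ as
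$\delta\to0$. If $\delta\log(p-m)\le cg$, this holds for all $k$.

The logarithm is due entirely to the loss of symmetry. If $E$ is Hermitian, the quotient
$\nrm{Nv}/\nrm{v}$ does not decrease along the power sequence, and the proof above yields
$\epsilon_k\le\epsilon_0+2\delta$ for all $k$. This is the case when the solver at each
quadrature node is the adjoint of the solver at the conjugate node.

The two parts of Theorem~\ref{thm:powers} can also be used separately, which allows a random
start. Below, $\Omega$ is an $n\times p$ matrix of independent standard complex Gaussian entries.
Real entries may be used if $\Gamma$ and $E$ are real.

\begin{theorem}
\label{thm:random}
Let $\cQ0=\spann(\Omega)$, where $\Gamma$ and $E$ do not depend on $\Omega$. Let $0<\eta<1$ and
$D_k=D(\min\{k,p-m\})$. With probability at least $1-\eta$,
\[
\epsilon_k\le\left(4nk^2/\eta\right)^{3/k}\left(|\gamma_{p+1}|+D_k\right)+D_k
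\]
for every $k\ge1$ for which the right side is at most $1$.
\end{theorem}
\begin{proof}
Take $H=\Gamma$, $T=N^*$, and $b=|\gamma_{p+1}|$, and fix such a $k$. The vectors $y$ with
$X_p^*T^ky=0$ form a subspace of codimension at most $p$, and they satisfy $t(T^ky)\le b$. By the
second part of Theorem~\ref{thm:powers},
\[
\sigma_{p+1}(T^k)\le(b+D_k)^k .
\]
Let $V$ contain $p$ leading left singular vectors of $T^k$. For a unit vector $y\perp\cQ{k}$, the
vector $v=T^ky$ satisfies $\Omega^*v=0$ and $\nrm{(I-VV^*)v}\le\sigma_{p+1}(T^k)$. Solving
$\Omega^*V\,V^*v=-\Omega^*(I-VV^*)v$ for $V^*v$ gives
\[
\nrm{v}\le\left(1+\nrm{\Omega}\,\nrm{(V^*\Omega)^{-1}}\right)(b+D_k)^k .
\]

Put $\eta_k=\eta/(2k^2)$. By Markov's inequality, $\nrm{\Omega}^2\le2np/\eta_k$ except with
probability $\eta_k/2$. The matrix $V^*\Omega$ is standard Gaussian of order $p$. The norm of
each row of its inverse is the reciprocal of the distance from one column to the span of the
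others, and this distance is below a number $x$ with probability at most $x$. Hence
$\nrm{(V^*\Omega)^{-1}}\le2p^{3/2}/\eta_k$ except with probability $\eta_k/2$. Outside these two
events, $\nrm{v}\le(2n/\eta_k)^3(b+D_k)^k$ for all such $y$. The first part of
Theorem~\ref{thm:powers} now gives the bound on $\epsilon_k$. Finally, $\sum_k\eta_k<\eta$.
\end{proof}

Suppose that $k$ is even, $(4nk^2/\eta)^{6/k}\le1+g/4$, and $D_k\le g/8$.
Theorem~\ref{thm:random} then gives $\epsilon_j\le1-g/2$ for $k/2\le j\le k$. By
Lemma~\ref{lem:accuracy},
\[
\nrm{(I-\Pk{k})X_m}\le(1-g/2)^{k/2}+2\delta/g
\]
with probability at least $1-\eta$. For fixed $g$ and $\eta$, a number of steps of order
$\log(n/\delta)$ reaches accuracy $O(\delta)$. So for large $n$ and any $p$, a fixed error may be as large
as a small multiple of $1/\log\log n$. It need not be smaller than the overlap of the starting
subspace with the leading eigenvectors, as the varying errors in~\cite{tp,hp,balcan} must be.

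\section{Accuracy of the Limit Subspace}
\label{sec:limit}

Call a $p$-dimensional invariant subspace of $N$ \emph{dominant} if it belongs to $p$ eigenvalues
of largest modulus, with ties broken in any way. When there is no tie between the $p$-th and
$(p+1)$-st moduli, this subspace is unique and is the limit of $\cQ{k}$ for almost every start. It
satisfies a bound with half the logarithmic term of Theorem~\ref{thm:warm}.

\begin{theorem}
\label{thm:limit}
Let $P$ be the orthogonal projector onto a dominant invariant subspace of $N$. If
\[
\epsilon\bydef|\gamma_{p+1}|+\frac2\pi\,\delta\log(p-m)+94\,\delta\ell<1,
\]
then $\nrm{(I-P)\Gamma}\le\epsilon$ and $\nrm{(I-P)X_m}\le\delta/(1-\epsilon)$.
\end{theorem}
\begin{proof}
Let $b=|\gamma_{p+1}|$. In an orthonormal basis adapted to $P$,
\[
N=\begin{bmatrix}N_1&*\\0&N_2\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}H_1&G^*\\G&H_2\end{bmatrix},\qquad
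\nrm{G}\le\delta,\quad\nrm{N_i-H_i}\le\delta .
\]
The singular values of $H_1\oplus H_2$ are within $\delta$ of those of $\Gamma$. So at most $p$ of
them exceed $b+\delta$, and at least $m$ of them are $1-\delta$ or larger. In particular both
$H_1$ and $H_2$ satisfy (\ref{eq:window}).

Let $h_0$ be the number of eigenvalues of $H_2$ with modulus above $b+\delta$. If $h_0=0$, then
$\nrm{(I-P)\Gamma}\le b+2\delta\le\epsilon$. Otherwise put $h=\min\{h_0,s\}$. The $p\times p$
matrix $H_1$ has at least $h$ eigenvalues of modulus at most $b+\delta$. By
Theorem~\ref{thm:eigs}, $N_1$ has an eigenvalue of modulus at most
\[
\beta_*=b+\tfrac2\pi\delta\log(s/h)+75\delta\ell .
\]
By dominance, the spectral radius of $N_2$ is at most $\beta_*$. Thus
$\nrm{N_2^k}^{1/k}\le\beta_*+\delta$ for some $k\ge h$.

The matrix $H_2$ satisfies (\ref{eq:window}) even with $h$ in place of $s$. The first part of
Theorem~\ref{thm:powers}, applied to $H_2$, $N_2$, and every unit vector, gives
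\[
\nrm{H_2}\le\beta_*+\delta+D(h)=b+\tfrac2\pi\delta\log s+93\delta\ell+\delta .
\]
The unknown $h$ has cancelled. Hence $\nrm{(I-P)\Gamma}\le\nrm{H_2}+\delta\le\epsilon$. As in
Lemma~\ref{lem:accuracy}, $\nrm{(I-P)X_m}\le\delta+\epsilon\nrm{(I-P)X_m}$, which is the last
claim.
\end{proof}

\section{Extremal Examples}
\label{sec:examples}

In the first two examples $m=1$, $\gamma_1=1$, and all eigenvalues of $\Gamma$ lie in $(0,1]$.
Every such $\Gamma$ is a filtered matrix. The Gauss--Legendre filter $\rho$ is continuous on the
real line and vanishes at infinity. It equals $1$ at the center of the search interval and is at
least $1/2$ on that interval~\cite[Theorem 3.1]{tp}. So we can choose real $\lambda_j$ with
$\rho(\lambda_j)=\gamma_j$, with $\lambda_1$ at the center, and set $B=I$ and
$A=\sum_j\lambda_jx_jx_j^*$. If $\gamma_{p+1}<1/2$, the interval contains at most $p$ eigenvalues,
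as FEAST requires. Any $E$ is obtained by adding a multiple of it to one of the resolvents. These
are worst-case errors, and we do not claim that a particular solver produces them.

\subsection{Periodic loss from the exact start}

Theorem~\ref{thm:warm} shows that a loss at step $k$ from the start $\spann(X_p)$ requires
$\log\min\{k,p-m\}\ge\pi g/(4\delta)-O(\ell)$. One example attains this bound in $k$ and in $p$ at
the same time.

\begin{theorem}
\label{thm:periodic}
Fix $0<g<1$. For every sufficiently small $\delta$ there are integers $p$ and $K$ with
\[
\log p,\ \log K\le\frac{\pi g}{4\delta}+O(\ell),
\]
a positive definite $\Gamma$ of order $p+1$ with $\gamma_1=1$ and $\gamma_{p+1}=1-g$, and a matrix
$E$ with $\nrm{E}\le\delta$, that have the following property. If $\cQ0=\spann(X_p)$, then
$\cQ{k}=\cQ0$ when $k$ is an even multiple of $K$, and $\cQ{k}\perp x_1$ when $k$ is an odd
multiple of $K$.
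\end{theorem}
\begin{proof}
We construct a nearly Hermitian $T$ whose $K$-th power exchanges the directions of the top and
bottom eigenvectors. Put $b=1-g$, $r=(1+b)/2$, $\mu=\delta-\delta^2$, and
\[
c=\tanh\frac{\pi g}{8\mu},\qquad f(\zeta)=r+\frac{4\mu}{\pi}\operatorname{artanh}(c\zeta).
\]
On the closed unit disk, $b\le\re f\le1$ and $|\im f|\le\mu$. Moreover $f(1)=1$ and $f(-1)=b$.
Define
\[
\xi=1-\delta^6(1-c),\qquad J=\left\lceil\frac{\delta^{-7}}{1-c}\right\rceil,\qquad
K=\left\lceil\frac{2\pi J}{\mu}\right\rceil,\qquad p=2J .
\]
Since $1-c\ge e^{-\pi g/(4\mu)}$ and $1/\mu=1/\delta+O(1)$, the bounds on $p$ and $K$ hold. Since
$0<f'\le1/(1-c)$ on $[-1,1]$,
\begin{equation}
\label{eq:ends}
f(\xi)\ge1-\delta^6,\qquad f(-\xi)\le b+\delta^6 .
\end{equation}

We use the following facts about the Hardy space ${\cal H}^2$ of the disk and its kernels
$k_a(\zeta)=(1-\bar a\zeta)^{-1}$; see~\cite{gmr}. If $T$ is the adjoint of multiplication by $f$,
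then $Tk_a=\overline{f(a)}\,k_a$, and $\langle Tv,v\rangle$ is the mean of $\bar f|v|^2$ over the
unit circle. For distinct points $a_j$, the distance from $k_a/\nrm{k_a}$ to the span of the
$k_{a_j}$ is $\prod_j|a-a_j|/|1-\bar a_ja|$.

For $|j|\le J$ let
\[
z_j=re^{i\pi j/K},\qquad a_j=c^{-1}\tanh\frac{\pi(z_j-r)}{4\mu}.
\]
Then $|z_j-r|\le\mu/2$. So $|a_j|\le c^{-1}\tan(\pi/8)\le1/2$ for small $\delta$, and
$f(a_j)=z_j$. Let ${\cal V}_0$ and ${\cal V}_1$ be the spans of the $k_{a_j}$ with even and with odd
$j$. Their sum ${\cal V}$ has dimension $p+1$ and is invariant under $T$, and
\begin{equation}
\label{eq:involution}
T^K=r^KI\ \hbox{ on ${\cal V}_0$},\qquad T^K=-r^KI\ \hbox{ on ${\cal V}_1$}.
\end{equation}
Let $N$ be the adjoint of $T|_{\cal V}$ as an operator on ${\cal V}$, and let $H=(N+N^*)/2$. The
bounds on $f$ give $bI\le H\le I$ and $\nrm{N-H}\le\mu$.

Next we show that ${\cal V}_0$ and ${\cal V}_1$ each nearly contain both of the unit vectors
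$u_\pm=k_{\pm\xi}/\nrm{k_{\pm\xi}}$. For $a=\pm\xi$,
\[
1-\left|\frac{a-a_j}{1-\bar a_ja}\right|^2=\frac{(1-|a_j|^2)(1-\xi^2)}{|1-\bar a_ja|^2}
\ge\frac{1-\xi}{3}.
\]
Each of the two spaces is spanned by at least $J$ kernels. So all four distances are at most
$e^{-J(1-\xi)/6}\le e^{-1/(6\delta)}=O(\delta^6)$. Also
$\langle u_+,u_-\rangle=(1-\xi^2)/(1+\xi^2)=O(\delta^6)$.

Let $y_0$ be the normalized orthogonal projection of $u_++u_-$ onto ${\cal V}_0$, and let $y_1$ be
that of $u_+-u_-$ onto ${\cal V}_1$. Because $a_{-j}=\bar a_j$, both spaces are invariant under
conjugation of Taylor coefficients. Hence $y_0$ and $y_1$ have real coefficients, and $y_0+y_1$ is
orthogonal to $y_0-y_1$. Normalize these two vectors and call them $x$ and $v$. Then
$x=u_++O(\delta^6)$ and $v=u_-+O(\delta^6)$. By (\ref{eq:involution}), $T^Kx$ is a multiple of $v$.

It remains to make $x$ and $v$ exact eigenvectors. We have
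$\langle Tu_\pm,u_\pm\rangle=f(\pm\xi)$ and $\nrm{T}\le2$. By (\ref{eq:ends}), both
$\langle(I-H)x,x\rangle$ and $\langle(H-bI)v,v\rangle$ are $O(\delta^6)$. The operators $I-H$ and
$H-bI$ lie between $0$ and $I$, so $\nrm{Hx-x}$ and $\nrm{Hv-bv}$ are $O(\delta^3)$. With
$\Pi=I-xx^*-vv^*$, set
\[
\Gamma=xx^*+b\,vv^*+\Pi H\Pi,\qquad E=N-\Gamma .
\]
Then $\nrm{\Gamma-H}=O(\delta^3)$, and $\nrm{E}\le\mu+O(\delta^3)\le\delta$ for small $\delta$.
Since $bI\le\Gamma\le I$, we may take $x_1=x$ and $x_{p+1}=v$. Thus $\cQ0=v^\perp$. For
$q\in\cQ0$ we have $\langle N^Kq,x\rangle=\langle q,T^Kx\rangle=0$, so $\cQ{K}\perp x_1$. Finally,
$N^{2K}=r^{2K}I$ by (\ref{eq:involution}).
\end{proof}

\subsection{Permanent loss from almost every start}

Theorem~\ref{thm:limit} shows that a loss in the limit requires
$\log(p-m)\ge\pi g/(2\delta)-O(\ell)$. The matching example is built from Kahan's triangular
Toeplitz matrix~\cite{kahan73,kahan75}.

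\begin{theorem}
\label{thm:kahan}
Let $0<g<1-2\delta$ and $\log p\ge\pi g/(2\delta)+3$. There are a real positive definite $\Gamma$
of order $2p$, with $\gamma_1=1$ and $\gamma_{p+1}=1-g$, and a real $E$ with $\nrm{E}\le\delta$,
such that the dominant invariant subspace of $N$ is unique and is orthogonal to every $x_j$ with
$\gamma_j>1-g$. The subspaces $\cQ{k}$ converge to it from almost every start.
\end{theorem}
\begin{proof}
Let $b=1-g$. Let $Z$ be the strictly upper triangular matrix of order $p$ with
$Z_{ij}=2\delta/(\pi(j-i))$ for $j>i$, and let $Z_\pm=(Z\pm Z^T)/2$. On $0<\phi<2\pi$ the Toeplitz
symbol of $Z_-$ has modulus $\delta|\pi-\phi|/\pi$, and that of $Z_+$ is
$-\frac{2\delta}\pi\log(2\sin\frac\phi2)$. Therefore $\nrm{Z_-}\le\delta$ and $Z_+\ge-\delta I$.
The vector of all ones shows that
\[
\lambda_{\max}(Z_+)\ge\frac{2\delta}\pi\sum_{j=1}^{p-1}\frac{1-j/p}{j}
\ge\frac{2\delta}\pi(\log p-1)\ge g+\delta .
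\]
Choose $0<\alpha\le1$ with $\alpha\lambda_{\max}(Z_+)=g+\delta$, and set
\[
\Gamma=\left((b-\delta)I+\alpha Z_+\right)\oplus bI_p,\qquad
N=\left((b-\delta)I+\alpha Z\right)\oplus bI_p .
\]
The matrix $\Gamma$ is positive definite and $\gamma_1=1$. At most $p$ of its eigenvalues exceed
$b$, and at least $p+1$ are $b$ or larger, so $\gamma_{p+1}=b$. The first block of $N$ has the
single eigenvalue $b-\delta$. Hence the dominant invariant subspace is the second block, and
$\cQ{k}$ converges to it whenever the last $p$ rows of a basis of $\cQ0$ are independent. The
eigenvectors with $\gamma_j>b$ lie in the first block.
\end{proof}

When $b<1/2$, this failure leaves no trace in the limit. Choose the second block of $A$ to be a
multiple of the identity. All Ritz residuals then tend to zero, and the Gram matrix of the
filtered basis tends to $b^2I$. The eigenvalue count of~\cite[Theorem 5.3]{tp} eventually
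reports an empty interval, although there is an eigenvalue at its center.

\subsection{Errors that change at every step}

Finally, consider the error model of~\cite{tp}. Here $\cQ{k}$ is the range of
$\Gamma Q_{(k-1)}+\Delta_{(k-1)}$, where $Q_{(k-1)}$ is an orthonormal basis of $\cQ{k-1}$ and the
errors are arbitrary subject to $\nrm{\Delta_{(k)}}\le\delta$. The threshold can be found exactly
for each spectrum. The first part below is the usual invariant cone argument (compare~\cite{hp}).
The second rotates adjacent eigenvectors one pair at a time, a device also used in counterexamples for
parabolic equations without a spectral gap~\cite{ezk}.

\begin{theorem}
\label{thm:varying}
Let $\cQ0=\spann(X_p)$, $\gamma_{p+1}\ne0$, and
$\omega=\max_{m\le j\le p}(|\gamma_j|-|\gamma_{j+1}|)$.
\begin{enumerate}
\item If $\delta\le\omega/2$, then $\nrm{(I-\Pk{k})X_m}\le\sin\phi$ for all $k$, where
$\phi=\frac12\arcsin(2\delta/\omega)$.
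\item If $\delta>\omega/2$, there are errors for which every $\cQ{k}$ has dimension $p$ and
$\cQ{k}\perp x_m$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $j$ attain the maximum, and split vectors as $v=v_1+v_2$ with $v_1\in\spann(X_j)$ and
$v_2\perp\spann(X_j)$. Consider the cone $\nrm{v_2}\cos\phi\le\nrm{v_1}\sin\phi$. If $v$ is a unit
vector in it and $\nrm{v'-\Gamma v}\le\delta$, then
\[
\nrm{v_1'}\sin\phi-\nrm{v_2'}\cos\phi\ge\omega\sin\phi\cos\phi-\delta=0 .
\]
Also $v'\ne0$, because $\nrm{\Gamma v}\ge\omega/\sqrt2>\delta$. By induction, each $\cQ{k}$ contains
a $j$-dimensional subspace of the cone. Its largest principal angle with $\spann(X_j)$ is at most
$\phi$. This proves the first part.

For the second part, work in $\spann(X_{p+1})$. We may assume that $\Gamma$ is positive there:
multiplying the $k$-th iterate by the $k$-th power of the sign of $\Gamma$ turns a run for
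$|\Gamma|$ into a run for $\Gamma$. Suppose that the current basis $Q$ spans $y^\perp$, where
$y=x_{j+1}\cos\theta+x_j\sin\theta$ and $m\le j\le p$. Define $y'$ in the same way with an angle
$\theta'$ such that $0\le\theta<\theta'\le\pi/2$ and $\theta'-\theta\le\delta-\omega/2$. Take
$\Delta=-y'(y')^*\Gamma Q$. With $\bar\gamma=(\gamma_j+\gamma_{j+1})/2\le1$,
\[
\nrm{\Delta}=\nrm{Q^*\Gamma y'}\le\nrm{(\Gamma-\bar\gamma I)y'}+\nrm{Q^*y'}
\le\omega/2+(\theta'-\theta)\le\delta .
\]
Since $y^*\Gamma^{-1}y'>0$, the vector $y'$ is not in the range of $\Gamma Q$. So the range of
$\Gamma Q+\Delta$ is all of $(y')^\perp$. Finitely many such steps move $y$ from $x_{p+1}$ to
$x_p$, then to $x_{p-1}$, and so on to $x_m$. From then on take $\Delta=0$.
\end{proof}

We always have $\omega\ge g/(p-m+1)$, with equality for equally spaced filter values. This gives
the first row of Table~\ref{tab:summary}.

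\section{Conclusions}

How far the robustness theorem of~\cite{tp} can be improved depends on whether the errors repeat.
If they may change at every step, a guarantee for all iterations needs a consecutive gap
somewhere between positions $m$ and $p+1$. If they come from a fixed linear solver, the wide gap
$g$ is enough, at a logarithmic price. In the worst case, and to leading order for fixed $g$ and
large $p-m$, the tolerable error is $\pi g/(4\log(p-m))$ for all iterates from the exact start and
$\pi g/(2\log(p-m))$ for the dominant invariant subspace. The logarithm disappears when conjugate
quadrature nodes use adjoint solvers.

The bounds concern subspaces. Extraction of Ritz vectors is a separate matter, treated
in~\cite[Section 5]{tp}. Two questions remain open. We have not shown that the constant in
Theorem~\ref{thm:random} is optimal for a Gaussian start at a finite step. Also, the errors of
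Krylov solvers are neither fixed nor arbitrary, and it is not clear which row of
Table~\ref{tab:summary} describes them best.

\end{document}
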